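\documentclass[10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\CLT{\mathrm{CLT}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title[Distribution-free weighted empirical CLTs]{Distribution-free weighted empirical CLTs for set-indexed L\'evy processes under bracketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda$ be a L\'evy noise with an arbitrary triplet, let $\A$ be a countable class of sets whose measures are bounded away from $0$ and $\infty$, and let $X_A$ be the distributional transform of $\Lambda(A)$. Suppose that the bracketing entropy of $\A$ is $o(\eps^{-1/2})$. We prove that if the empirical process based on $\{\1_{X_A\le x}-x\}$ satisfies the CLT for Gaussian white noise, then it does so for every L\'evy noise, and with every weight $(x(1-x))^{-\alpha}$, $0\le\alpha<1/2$. For regular $d$-dimensional classes, which cover L\'evy processes and L\'evy sheets, a locally bounded weight $w$ is admissible for every noise if and only if $w(x)^2x\log^d(1/x)\to0$ at $0$, and likewise at $1$. No moments or densities are assumed. The proofs rest on an inequality of Dudley--Borell type for $\inf_AX_A$ whose constants do not depend on the noise.
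\end{abstract}
\maketitle

\section{Introduction}

Donsker's theorem and its weighted form, the Chibisov--O'Reilly theorem (\cite{Chi}, \cite{ORe}, \cite{CCHM}), are distribution-free: through the probability integral transform they apply to every law on the line. This feature is lost for the time-dependent empirical process
\[
n^{-1/2}\sum_{i\le n}\big(\1_{Y_i(t)\le y}-\P(Y(t)\le y)\big),\qquad t\in E,\ y\in\R,
\]
of Kuelbs, Kurtz and Zinn \cite{KKZ}. The transform makes the marginals uniform, but the dependence in $t$ remains, and the CLT may fail.

The L-condition of \cite{KKZ} is sufficient for the CLT. It is verified in \cite{KKZ} and \cite{KZ} for several Gaussian, stable and compound Poisson models, typically after adding an independent variable with a suitable density. Yang \cite{Yang} introduced a weight $w$ and a corresponding WL-condition, and verified it for Brownian motion on $[1,2]$ and regularly varying weights of index $-\alpha$, $0<\alpha<1/2$. Bartl and Mendelson \cite{BM} bounded the unweighted process, up to logarithmic factors in $n$, for inputs with subexponential increments and bounded densities. They also showed that in general neither assumption can be removed.

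We show that a distribution-free theory does exist for inputs with independent homogeneous increments. Let $\Lambda$ be any L\'evy noise, let ``time'' run over a countable class $\A$ of sets with $1\le|A|\le b$, and let $X_A$ be the distributional transform of $\Lambda(A)$. Intervals $[0,t]$ give L\'evy processes and rectangles give L\'evy sheets. For a general class no Markov or martingale structure is available. We prove three results.
\begin{enumerate}[(1)]
\item Suppose the bracketing entropy of $\A$ is $o(\eps^{-1/2})$. If the unweighted CLT holds for white noise, then the CLT holds for every L\'evy noise and all weights $(x(1-x))^{-\alpha}$, $0\le\alpha<1/2$ (Theorem~\ref{thm:main}). The entropy assumption cannot simply be omitted.
\item For regular $d$-dimensional classes we determine exactly the weights that are admissible for every noise. They are the weights admissible for white noise (Theorem~\ref{thm:weights}). The case $d=1$ extends Yang's example to all L\'evy processes and gives its sharp range.
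\item If $J$ is the bracketing integral of $\A$, then for every L\'evy noise
\begin{equation}\label{eq:intro}
\P\big(\inf_{A\in\A}X_A\le x\big)\le x\exp\big(CJ\sqrt{2+\log(1/x)}\,\big),\qquad 0<x\le1,
\end{equation}
with an absolute constant $C$ (Theorem~\ref{thm:max}).
\end{enumerate}
For white noise, \eqref{eq:intro} follows from Dudley's entropy bound and Borell's inequality. Here $\Lambda(A)$ may have atoms and need not have any moments. Since $X_A$ is the exact randomized $p$-value of $\Lambda(A)$, \eqref{eq:intro} also bounds the multiplicity correction for a scan over $\A$, simultaneously for all infinitely divisible null laws.

The main step is a Lipschitz estimate for the logarithm of the distribution function of $\Lambda(A)$. At level $x$ it controls the effect of everything except the largest jumps, whose total rate is $O(\log(1/x))$. Those are handled by monotonicity.

Section~\ref{s:pre} collects definitions and known tools. The theorems are stated and proved in Section~\ref{s:main}, and Section~\ref{s:ex} gives examples.

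\section{Preliminaries}\label{s:pre}

The letters $C,c$ denote positive absolute constants, and $C_\A,c_\A$ positive constants that may depend on $\A$. They may change from line to line, and they never depend on the noise.

Let $Y$ be a real L\'evy process with Gaussian variance $\sigma^2$ and L\'evy measure $\Pi$. Let $(S,\mathcal S,|\cdot|)$ be a $\sigma$-finite measure space.

\begin{definition}
A \emph{L\'evy noise} is a family $\{\Lambda(A):|A|<\infty\}$ which is independent and a.s.\ additive over disjoint sets, with $\Lambda(A)$ distributed as $Y_{|A|}$. It is \emph{white noise} if $Y$ is a standard Brownian motion. Put
\[
\tilde F_t(y,v)=\P(Y_t<y)+v\,\P(Y_t=y),\qquad X_A=\tilde F_{|A|}(\Lambda(A),V),
\]
where $V$ is uniform on $(0,1)$, independent of $\Lambda$ and $Y$, and the same for all $A$.
\end{definition}

Each $X_A$ is uniform on $(0,1)$, and $\Lambda(A)=F_{|A|}^{-1}(X_A)$ a.s., where $F_t$ is the distribution function of $Y_t$; see \cite{Rus}. Replacing $(\Lambda,V)$ by $(-\Lambda,1-V)$ replaces $X$ by $1-X$.

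For $a,r>0$ set
\[
h(a)=\frac{\sigma^2}{a^2}+\int\Big(1\wedge\frac{z^2}{a^2}\Big)\Pi(dz),\qquad a(r)=\inf\{a>0:h(a)\le r\}.
\]
The function $h$ is continuous and non-increasing, and tends to $0$ at infinity. So either $a(r)>0$ and $h(a(r))=r$, or $a(r)=0$, $\sigma=0$ and $\Pi(\R)\le r$. In both cases
\begin{equation}\label{eq:rate}
\Pi\{|z|>a(r)\}\le\Pi\{h(|z|)\le r\}\le r .
\end{equation}
We realize $\Lambda$ by the L\'evy--It\^o construction. For $a=a(r)$,
\begin{equation}\label{eq:LI}
\Lambda(B)=b_a|B|+M_a(B)+\big(\text{sum of the jumps $z$ in $B$ with }|z|>a\big).
\end{equation}
Here $b_a$ is a constant and $M_a$ is a centered L\'evy noise, independent of the jumps in the last term. The jumps of $M_a$ are bounded by $a$, and $\E M_a(B)^2\le a^2r|B|$. We also need Le Cam's bound on the concentration function (see \cite[Chapter III]{Pet}):
\begin{equation}\label{eq:lecam}
\sup_y\P(y\le Y_u\le y+a)\le C\big(u\,h(a)\big)^{-1/2}.
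\end{equation}

\begin{definition}
A \emph{bracket of size $\eps$} is a family $[A^-,A^+]=\{A:A^-\subset A\subset A^+\}$ with $|A^+\setminus A^-|\le\eps$. For a class $\B$, let $H_\B(\eps)$ be the logarithm of the least number of such brackets that cover $\B$, and let
\[
J_\B(\delta)=\int_0^\delta\Big(\frac{1+H_\B(\eps)}{\eps}\Big)^{1/2}d\eps .
\]
An \emph{index class} is a countable class $\A\subset\mathcal S$ such that $1\le|A|\le b$ for all $A\in\A$ and some $b<\infty$.
\end{definition}

The lower bound $1$ is a normalization, since the measure can be rescaled. By monotonicity, $J_\B(\delta)^2\ge4\delta(1+H_\B(\delta))$.

Let $X^1,X^2,\dots$ come from independent copies of $(\Lambda,V)$, and put
\[
\nu_n(A,x)=n^{-1/2}\sum_{i\le n}\big(\1_{X^i_A\le x}-x\big).
\]
We write $(X;w)\in\CLT$ if $w(x)\nu_n(A,x)$ converges weakly in $\ell^\infty(\A\times(0,1))$ to a tight Gaussian limit. As in \cite{Yang}, a \emph{continuous Gaussian distance} is the $L_2$ distance of a centered Gaussian process whose paths are bounded and uniformly continuous for that distance.

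We use four standard facts. In them $\nu_n(f)=n^{-1/2}\sum_{i\le n}(f(\omega_i)-\E f)$ with i.i.d.\ $\omega_i$, the class $\F$ is pointwise separable, and $G$ is the centered Gaussian process with $\E G(f)G(g)=\E fg$.
\begin{enumerate}[(F1)]
\item (\cite[Theorems 2.14.2 and 2.14.5]{VW}) If $\F$ has envelope $F$ and $L_2$ bracketing numbers $N_{[\,]}$, then
\[
\big(\E\sup_\F\nu_n(f)^2\big)^{1/2}\le C\int_0^{\|F\|_2}\big(1+\log N_{[\,]}(s)\big)^{1/2}ds .
\]
\item (Bernstein's inequality and \cite[Theorems 1.2.7 and 2.1.1]{Tal}) If $\F$ is finite and $|f|\le1$, then
\[
\E\max_\F|\nu_n(f)|\le C\,\E\max_\F|G(f)|+Cn^{-1/2}\log(2\,\#\F).
\]
\item (\cite[Theorems 6.12 and 12.5]{BLM}) Let $0\le f\le1$ and $\E f\le y$ on $\F$. Then $D=\sup_\F\sum_{i\le n}f(\omega_i)$ satisfies $\E e^D\le e^{2\E D}$, and $Z=\sup_\F|\nu_n(f)|$ satisfies
\[
\P\big(Z>2\E Z+\sqrt{2yu}+Cu\,n^{-1/2}\big)\le e^{-u},\qquad u>0 .
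\]
\item (\cite[Chapter 3]{LT}, \cite[Section 2]{Yang}) Suppose the $L_2$ distance of one centered Gaussian process is dominated by that of another. Then its expected supremum is no larger, and if the larger distance is a continuous Gaussian distance, so is the smaller.
\end{enumerate}

The next lemma is a routine consequence of (F1); its proof is deferred to the appendix.

\begin{lemma}\label{lem:noise}
Let $\B$ be a countable class of subsets of a set $R$ with $|R|\le\delta$. Let $M$ be a centered L\'evy noise with $\E M(B)^2\le v|B|$, and put $M^*=\sup_\B|M(B)|$. Then $\E M^*\le C\sqrt v\,J_\B(\delta)$. If the jumps of $M$ are bounded by $K$, then also
\[
\E e^{\lambda(M^*-\E M^*)}\le\exp(4e^{2K}v\delta),\qquad|\lambda|\le2 .
\]
\end{lemma}

\section{Weak convergence for every L\'evy noise}\label{s:main}

Put $\rho(A,B)=|A\sd B|^{1/4}$. This is the $L_2$ distance of a Gaussian process, namely L\'evy's Brownian motion on $L_2(S)$ evaluated at indicators. Our main result is the following.

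\begin{theorem}\label{thm:main}
Let $\A$ be an index class with $H_\A(\eps)=o(\eps^{-1/2})$ as $\eps\to0$. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $(X;w)\in\CLT$ for every L\'evy noise and every $w(x)=(x(1-x))^{-\alpha}$ with $0\le\alpha<1/2$.
\item $(X;1)\in\CLT$ for white noise.
\item $\rho$ is a continuous Gaussian distance on $\A$.
\end{enumerate}
When they hold, $\E\sup_{A,x}|\nu_n(A,x)|\le C_\A$ for every $n$ and every L\'evy noise.
\end{theorem}

For $d>0$, call an index class \emph{$d$-regular} if for some $K$ it has the following two properties, distances being measured by $|A\sd B|$.
\begin{enumerate}[(R1)]
\item For $0<\eps\le\delta$, every subclass of diameter at most $\delta$ is covered by at most $K(\delta/\eps)^d$ brackets of size $\eps$.
\item For $0<\eps\le1$, it has at least $\eps^{-d}/K$ members at mutual distances at least $\eps$.
\end{enumerate}

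\begin{theorem}\label{thm:weights}
Let $\A$ be $d$-regular, and let $w\ge0$ be bounded on compact subsets of $(0,1)$. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $(X;w)\in\CLT$ for every L\'evy noise.
\item $(X;w)\in\CLT$ for white noise.
\item $w(x)^2\,\bar x\,\log^d(1/\bar x)\to0$ as $\bar x=x\wedge(1-x)\to0$.
\end{enumerate}
\end{theorem}

Both theorems rest on the next inequality. Write $L(x)=2+\log(1/x)$.

\begin{theorem}\label{thm:max}
Let $\Lambda$ be a L\'evy noise, $\B$ an index class, $0<x\le1$ and $L=L(x)$.
\begin{enumerate}[\upshape(i)]
\item If $\B$ lies in one bracket of size $\delta\in(0,1/2]$, then, with $\kappa=C(\sqrt L\,J_\B(\delta)+L\delta)$,
\[
x(1-\kappa)\le\P\big(\sup_\B X_A\le x\big)\le\P\big(\inf_\B X_A\le x\big)\le xe^\kappa .
\]
\item In general, $\P(\inf_\B X_A\le x)\le x\exp(C\sqrt L\,J_\B(1))$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
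(1) If $\int_0^1H_\A(\eps)^{1/2}\eps^{-3/4}d\eps<\infty$, then the hypothesis of Theorem~\ref{thm:main} holds, and so does (iii), by Dudley's criterion.

(2) The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) of Theorem~\ref{thm:main} do not use the hypothesis on $H_\A$. By Sudakov's theorem, (iii) forces the metric entropy of $\A$ to be $o(\eps^{-1/2})$. So the hypothesis can be dropped whenever the bracketing and metric entropies have the same order.

(3) Almost surely, $\Lambda(A)\le y$ if and only if $X_A\le F_{|A|}(y)$, for all $A\in\A$ and $y\in\R$. Hence $(X;w)\in\CLT$ implies the CLT in $\ell^\infty(\A\times\R)$ for
\[
w(F_{|A|}(y))\big(\1_{\Lambda(A)\le y}-F_{|A|}(y)\big),
\]
read as $0$ when $F_{|A|}(y)\in\{0,1\}$. The marginal distribution functions need not be continuous or strictly increasing.

(4) A particular noise may admit more weights than Theorem~\ref{thm:weights}(iii) allows. For $\Lambda=0$ we have $X_A=V$, and the classical Chibisov--O'Reilly theorem applies.
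\end{remark}

We prove Theorem~\ref{thm:max} first, and the other two at the end of the section.

\subsection{Local modulus}

Conditioning a sum on a rare event has little effect on any one summand. The following lemma is a form of the level-one inequality. Arguments of this kind were used for the noise sensitivity of half-spaces by Peres \cite{Per} and Kane \cite[Lemma 6]{Kane}.

\begin{lemma}\label{lem:block}
Let $0<u\le t$. Let $\mathcal E\in\sigma(Y_t,V)$ have probability $p>0$, and let $U\in\sigma(Y_s:s\le u)$. Then
\[
|\P(U\mid\mathcal E)-\P(U)|\le\sqrt{(u/t)\log(1/p)} .
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor t/u\rfloor\ge t/(2u)$. For $j\le k$, let $U_j$ be the copy of $U$ defined from the increments of $Y$ on $[(j-1)u,ju]$. Permuting these blocks preserves the law of $Y$ and the value of $Y_t$. So $q=\P(U_j\mid\mathcal E)-\P(U)$ does not depend on $j$. By Jensen's inequality and Hoeffding's lemma,
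\[
e^{\lambda kq}\le\E\Big[\exp\Big(\lambda\sum_{j\le k}(\1_{U_j}-\P(U))\Big)\Bigm|\mathcal E\Big]\le p^{-1}e^{k\lambda^2/8},\qquad\lambda\in\R .
\]
The choice $\lambda=4q$ gives $2kq^2\le\log(1/p)$.
\end{proof}

In the next two lemmas $L\ge2$ is fixed, and $\lg p=\log(p\vee e^{-L})$ is the truncated logarithm.

\begin{lemma}\label{lem:lip}
There is an absolute constant $K_0\ge1$ with the following property. Let $r_0=K_0L$, $v\in[0,1]$ and $\ell_t(y)=\lg\tilde F_t(y,v)$. For $t\ge1/2$ and $y,z\in\R$,
\begin{align}
|\ell_t(y+z)-\ell_t(y)|&\le C\sqrt{L/h(a)}\,(1+|z|/a)&&\text{if }a>0,\ h(a)\ge r_0,\label{eq:space}\\
|\ell_t(y)-\ell_{t-u}(y-b_{a(r)}u)|&\le C\sqrt{L/r}&&\text{if }r\ge r_0,\ 0\le u\le1/r.\label{eq:time}
\end{align}
\end{lemma}

\begin{proof}
Let $0<u\le1/(144L)$. Let $I_u$ be the set of all $m$ with $\P(Y_u\le m)\ge1/4$ and $\P(Y_u\ge m)\ge1/4$. It is a closed interval, and $Y_u$ falls on each side of it with probability at most $1/4$. We claim that
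\begin{equation}\label{eq:step}
|\ell_t(y)-\ell_{t-u}(y-m)|\le12\sqrt{uL},\qquad m\in I_u .
\end{equation}

Let $\mathcal E=\{Y_t<y\}\cup\{Y_t=y,V\le v\}$, $p=\P(\mathcal E)=\tilde F_t(y,v)$ and $p'=\tilde F_{t-u}(y-m,v)$. We have $\P(\mathcal E\mid Y_u)=\tilde F_{t-u}(y-Y_u,v)$. This is at least $p'$ on $\{Y_u\le m\}$ and at most $p'$ on $\{Y_u\ge m\}$. In particular $p=0$ implies $p'=0$. If $p>0$, Lemma~\ref{lem:block} applied to these two events gives
\[
|p'-p|\le4p\sqrt{2u\log(1/p)}\le6\sqrt{uL}\,(p\vee e^{-L}).
\]
Here we used that $p\sqrt{\log(1/p)}$ increases on $(0,e^{-L}]$. Since $6\sqrt{uL}\le1/2$, \eqref{eq:step} follows.

By \eqref{eq:lecam} there is an absolute $K_1\ge1$ such that, for $u=K_1/h(a)$, no interval of length $a$ carries half the mass of $Y_u$. Then $I_u$ is longer than $a$. Take $K_0=144K_1$, so that $h(a)\ge r_0$ gives $u\le1/(144L)$. If $|z|\le a$, choose $m$ such that $m$ and $m+z$ lie in $I_u$. By \eqref{eq:step}, both $\ell_t(y)$ and $\ell_t(y+z)$ are within $12\sqrt{uL}$ of $\ell_{t-u}(y-m)$. Iterating proves \eqref{eq:space}.

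For \eqref{eq:time}, let $a=a(r)$ and $0<u\le1/r$. By \eqref{eq:rate}, \eqref{eq:LI} and Chebyshev's inequality,
\[
\P(|Y_u-b_au|\le2a)\ge\tfrac34e^{-1}>\tfrac14 .
\]
So some $m\in I_u$ has $|m-b_au|\le2a$. Apply \eqref{eq:step} at the point $y+m-b_au$. If $a=0$ this point is $y$. If $a>0$, then $h(a)=r$, and we return to $y$ by \eqref{eq:space}.
\end{proof}

Next we split the jumps in a bracket according to their size. Such splitting is customary for set-indexed L\'evy processes \cite{AF}, \cite{BP}. Here the thresholds depend on the level as well as on the bracket.

\begin{lemma}\label{lem:dec}
Let $[A^-,A^+]$ be a bracket of size $\delta\in(0,1/2]$ with $1/2\le|A^-|<\infty$. Put $R=A^+\setminus A^-$ and $\gamma=\sqrt{\delta L}+\delta L$. There are random variables $\underline X\le X_{A^-}\le\overline X$ and $T\ge0$, and a centered L\'evy noise $M$ on $R$, such that $(\underline X,\overline X)$, $T$ and $M$ are independent and the following hold.
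\begin{enumerate}[\upshape(a)]
\item For each $A\in[A^-,A^+]$, almost surely,
\[
\lg\underline X-T-|M(A\cap R)|\le\lg X_A\le\lg\overline X+T+|M(A\cap R)| .
\]
\item $\E M(B)^2\le CL|B|$, the jumps of $M$ are bounded by $C$, and $\E e^{2T}\le e^{C\gamma}$.
\item $\P(\underline X\le x)\le xe^{C\gamma}$ for $x\ge e^{-L}$, and $\P(\overline X<x)\ge xe^{-C\gamma}$ for $0\le x\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_1=r_0\vee\delta^{-1}$, $a_0=a(r_0)$ and $a_1=a(r_1)\le a_0$. Call a jump $z$ \emph{large} if $|z|>a_0$, and \emph{medium} if $a_1<|z|\le a_0$. Let $\Sigma(B)$ be the sum of the large jumps in $B$. Let $\Sigma^-\le0$ and $\Sigma^+\ge0$ be the sums of the negative and of the positive large jumps in $R$. For an absolute constant $K_2$, put
\begin{gather*}
\underline X=\tilde F_{|A^-|}(\Lambda(A^-)+\Sigma^-,V),\qquad
\overline X=\tilde F_{|A^-|}(\Lambda(A^-)+\Sigma^+,V),\\
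M=K_2\sqrt{L/r_1}\;\frac{M_{a_1}}{a_1},\qquad
T=K_2\Big(\gamma+\sum_{z\text{ medium, in }R}\sqrt{L/h(|z|)}\Big),
\end{gather*}
with $M=0$ if $a_1=0$. The independence is that of the L\'evy--It\^o construction.

\emph{Proof of} (a). Write $\Lambda(A)=\Lambda(A^-)+\Lambda(A\cap R)$, and expand the last term by \eqref{eq:LI} with $a=a_1$. Start from $\lg X_A=\ell_{|A|}(\Lambda(A))$, where $v=V$, and make three changes.

First, lower the time from $|A|$ to $|A^-|$ while removing the drift $b_{a_1}|A\cap R|$. This takes at most $2\delta r_1$ applications of \eqref{eq:time}, and changes the value by at most $C\delta\sqrt{Lr_1}\le C\gamma$. Second, if $a_1>0$, remove $M_{a_1}(A\cap R)$ by \eqref{eq:space} with $a=a_1$; note that $\sqrt{L/r_1}\le\gamma$. Third, remove each medium jump $z$ by \eqref{eq:space} with $a=|z|$, which is allowed because $h(|z|)\ge r_0$. For $K_2$ large enough we obtain
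\begin{equation}\label{eq:key}
\big|\lg X_A-\ell_{|A^-|}\big(\Lambda(A^-)+\Sigma(A\cap R)\big)\big|\le T+|M(A\cap R)| .
\end{equation}
Since $\Sigma^-\le\Sigma(A\cap R)\le\Sigma^+$ and $\ell_t$ is non-decreasing, (a) follows.

\emph{Proof of} (b). The claims on $M$ follow from those on $M_{a_1}$ and from $r_1\ge L$. There are no medium jumps unless $r_1=1/\delta$. In that case \eqref{eq:rate} gives
\[
\int_{\text{medium}}h(|z|)^{-1/2}\,\Pi(dz)\le\int_0^{r_1}r^{-1/2}dr=2\delta^{-1/2}.
\]
So the Poisson sum in $T$ has mean at most $2\sqrt{\delta L}$, and its terms are at most $1$. The exponential formula for Poisson sums gives $\E e^{2T}\le e^{C\gamma}$.

\emph{Proof of} (c). Let $\Omega_0$ be the event that $R$ contains no positive large jump. By \eqref{eq:rate}, $\P(\Omega_0)\ge e^{-r_0\delta}\ge e^{-C\gamma}$. This event is independent of $X_{A^-}$, and on it $\overline X=X_{A^-}$. This proves the second inequality.

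For the first, let $\Omega_1=\{T+|M(R)|\le s\}$. By (b) and Markov's inequality we can take $s=C\gamma$ with $\P(\Omega_1)\ge1/2$. Let $\Omega_2=\{\underline X\le x<X_{A^-}\}$. The events $\Omega_0,\Omega_1,\Omega_2$ are independent. On their intersection $R$ contains a large jump and $\Sigma(R)=\Sigma^-$, so \eqref{eq:key} with $A=A^+$ gives $X_{A^+}\le xe^s$. Now use Lemma~\ref{lem:block} with $t=|A^+|$, $u=|R|$, and $U$ the event that a large jump occurs in $[0,u]$. We get
\[
\tfrac12e^{-C\gamma}\,\P(\Omega_2)\le\P(X_{A^+}\le xe^s,\ R\text{ contains a large jump})\le xe^s\big(r_0\delta+\sqrt{2\delta L}\big).
\]
Hence $\P(\underline X\le x)\le x+\P(\Omega_2)\le x(1+C\gamma e^{C\gamma})\le xe^{2C\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
(i) The bracket has $|A^-|\ge1-\delta\ge1/2$, so Lemma~\ref{lem:dec} applies. Put $\Delta=T+\sup_\B|M(A\cap R)|$. By Lemma~\ref{lem:noise}, part (b), and $J_\B(\delta)\ge2\sqrt\delta$,
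\[
\gamma+\E\Delta\le\gamma+\log\E e^\Delta\le C\big(\sqrt L\,J_\B(\delta)+L\delta\big).
\]
If $\inf_\B X_A\le x$, then $\underline X\le xe^\Delta$ by (a). By independence and (c), this has probability at most $xe^{C\gamma}\E e^\Delta$.

If $\Delta\le1$ and $\overline X<xe^{-\Delta}$, then $\lg\overline X\le\log x-\Delta$, and so $\sup_\B X_A\le x$. This has probability at least
\[
xe^{-C\gamma}\,\E[e^{-\Delta};\Delta\le1]\ge x(1-C\gamma-\E\Delta).
\]

(ii) Let $J=J_\B(1)$. If $J>\sqrt L/2$, the bound exceeds $1$ once $C\ge2$. Otherwise take $\delta=J/\sqrt L$. Then $L\delta=J\sqrt L$ and $H_\B(\delta)\le J^2/(4\delta)\le J\sqrt L$. Sum (i) over a minimal cover by brackets of size $\delta$.
\end{proof}

\subsection{Pre-Gaussian}

For $0<y\le1$ put
\[
f_{A,x}=\1_{X_A\le x},\qquad\F_y=\{f_{A,x}:A\in\A,\ y/2\le x\le y\},\qquad Z_n(y)=\sup_{\F_y}|\nu_n(f)| .
\]
We use the comparison method of \cite[Section 3.1]{Yang}.

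\begin{lemma}\label{lem:preg}
Let $\A$ be an index class. For $A,B\in\A$ and $x,x'\in[y/2,y]$,
\begin{equation}\label{eq:two}
\|f_{A,x}-f_{B,x'}\|_2^2\le|x-x'|+Cy\sqrt{L(y)\,|A\sd B|} .
\end{equation}
If $\rho$ is a continuous Gaussian distance on $\A$, then $\F_y$ is totally bounded in $L_2$, $G$ has a bounded and uniformly continuous version on $\F_y$, and $\E\sup_{\F_y}|G|\le C_\A\sqrt y\,L(y)^{1/4}$.
\end{lemma}

\begin{proof}
Let $\delta=|A\sd B|$. We have $\E|f_{A,x}-f_{B,x}|=2\big(x-\P(X_A\vee X_B\le x)\big)$. This is at most $Cx\sqrt{\delta L(x)}$. Indeed, the bound is trivial if $\delta=0$ or $\delta L(x)\ge1$. Otherwise it follows from Theorem~\ref{thm:max}(i) for $\{A,B\}\subset[A\cap B,A\cup B]$. This proves \eqref{eq:two}.

Let $\Gamma$ be a Gaussian process with distance $\rho$, and $W$ an independent Brownian motion. The right side of \eqref{eq:two} is the squared distance of $W(x)+\sqrt{Cy}\,L(y)^{1/4}\Gamma(A)$. Now apply (F4).
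\end{proof}

For white noise we need a bound in the opposite direction. In that case $X_A=\Phi(\Lambda(A)/\sqrt{|A|})$. The correlation $r_{AB}$ of $\Lambda(A)$ and $\Lambda(B)$ satisfies
\[
r_{AB}^2=\Big(1-\frac{|A\setminus B|}{|A|}\Big)\Big(1-\frac{|B\setminus A|}{|B|}\Big)\le e^{-|A\sd B|/b}.
\]
Since $|A\sd B|\le2b$, this gives
\begin{equation}\label{eq:corr}
1-r_{AB}\ge c_\A|A\sd B| .
\end{equation}

\subsection{Counting crossings}

Theorem~\ref{thm:max}(i) supplies brackets for $\F_y$. When $H_\A(\eps)$ is of order $\eps^{-r}$, however, they give the CLT only for $r<1/3$. To reach the Gaussian threshold $r<1/2$ we count the paths that cross a level \emph{at the same set} $A$. The reduction to such a count goes back to Gin\'e and Zinn \cite{GZ}. Related counts, for inputs with light tails, appear in \cite{PV} and \cite{BM}.

\begin{lemma}\label{lem:count}
Let $\B\subset[A^-,A^+]$ be an index class in a bracket of size $\delta\in(0,1/2]$. Let $0<x\le1$, $L=L(x)$, $J=J_\B(\delta)$, $\theta=\sqrt{\delta L}$ and
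\[
D=\sup_{A\in\B}\sum_{i\le n}\big|\1_{X^i_A\le x}-\1_{X^i_{A^-}\le x}\big| .
\]
If $LJ^2\le c$, then $\E D\le C\big(nx\theta+J\sqrt{nxL/\theta}\,\big)$.
\end{lemma}

\begin{proof}
We may take $c\le1$, so that $\theta\le1$ and $\gamma\le2\theta$. In the notation of Lemma~\ref{lem:dec}, let $\tau$ be the distance from $\log x$ to the interval $[\lg\underline X,\lg\overline X]$. It is independent of $(T,M)$, and
\begin{equation}\label{eq:tau}
\P(\tau\le s)\le Cx(e^s-1+\theta),\qquad s\ge0 .
\end{equation}
Indeed, for $s\le1$ the left side is at most $\P(\underline X\le xe^s)-\P(\overline X<xe^{-s})$, and for $s>1$ it is at most $\P(\underline X\le xe^s)$. Part (c) of the lemma bounds both.

Let $M^*=\sup_\B|M(A\cap R)|$. If $\1_{X_A\le x}\ne\1_{X_{A^-}\le x}$, then $\tau\le T+|M(A\cap R)|$ by (a). So one of the following occurs:
\[
\text{(I) }\tau\le\theta+2T,\qquad\text{(II) }1<\tau\le2M^*,\qquad\text{(III) }\theta<\tau\le1\wedge2|M(A\cap R)| .
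\]
The first two events do not involve $A$. By \eqref{eq:tau} and (b), event (I) has probability at most $Cx\theta$. For $c$ small, Lemma~\ref{lem:noise} gives $\E M^*\le1/4$. By \eqref{eq:tau} and the same lemma, event (II) then has probability at most
\[
Cx\,\E[e^{2M^*};M^*>1/2]\le Cx\,\E\big[\cosh\big(2(M^*-\E M^*)\big)-1\big]\le Cx\theta^2 .
\]

For (III), put $q=\tau^{-1}\1_{\theta<\tau\le1}$ and $\varphi(s)=1\wedge4s^2$. The indicator of (III) is at most $\varphi(qM(A\cap R))$. Summing \eqref{eq:tau} over dyadic values of $s$ gives $\E q^2\le Cx/\theta$. Hence
\[
\E\varphi(qM(A\cap R))\le CL\delta\,\E q^2\le Cx\theta .
\]
The function $\varphi$ is $4$-Lipschitz and vanishes at $0$. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT},
\[
\E\sup_{\B}\sum_{i\le n}\varphi(q_iM_i(A\cap R))\le Cnx\theta+C\,\E\sup_\B\Big|\sum_{i\le n}\epsilon_iq_iM_i(A\cap R)\Big|,
\]
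where the $\epsilon_i$ are independent random signs. Given $(\epsilon_i,q_i)_{i\le n}$, the sum $\sum_i\epsilon_iq_iM_i$ is a centered L\'evy noise with variance at most $CL\sum_iq_i^2$ per unit of measure. By Lemma~\ref{lem:noise} and Jensen's inequality, the last expectation is at most $CJ\sqrt{nxL/\theta}$.
\end{proof}

\subsection{The tails}

\begin{lemma}\label{lem:tail}
Let $\psi(x)=x^\beta$ with $0<\beta<1$, or $\psi(x)=xL(x)^d$ with $d>0$. Suppose that for some $K$, all $n$ and all $y=2^{-k}$, $k\ge0$,
\begin{equation}\label{eq:hyp}
\P\big(\inf_\A X_A\le y\big)\le K\psi(y),\qquad\E Z_n(y)\le K\psi(y)^{1/2}.
\end{equation}
Then $\sup_{A\in\A,\,0<x\le1}|\nu_n(A,x)|/\psi(x)^{1/2}$ is bounded in probability, uniformly in $n$.
\end{lemma}

\begin{proof}
Write $y_k=2^{-k}$ and $\psi_k=\psi(y_k)$. In this proof constants may depend on $\psi$. Fix $0<\eta<1$, and let $m$ be the least integer $k\ge0$ with $n\psi_k\le\eta$. Outside an event of probability $K\eta$, none of the $n$ paths takes a value in $[0,y_m]$. Since $\psi(x)\ge x$, for $x\le y_m$ we then have $|\nu_n(A,x)|/\psi(x)^{1/2}\le\sqrt{nx}\le1$.

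For $\lambda\ge4K$, (F3) gives
\[
\sum_{k<m}\P\big(Z_n(y_k)>\lambda\psi_k^{1/2}\big)\le\sum_{k<m}\Big(e^{-c\lambda^2\psi_k/y_k}+e^{-c\lambda\sqrt{n\psi_k}}\Big).
\]
Here $\psi_k/y_k\ge c(k+1)^c$. Also $n\psi_{m-1}>\eta$, so $n\psi_k\ge c\eta\,2^{c(m-k)}$ for $k<m$. Thus the right side tends to $0$ as $\lambda\to\infty$, uniformly in $n$. Finally, $\psi(x)\ge c\psi_k$ on $[y_{k+1},y_k]$.
\end{proof}

The lemma will be used as follows. Suppose that, for every L\'evy noise, \eqref{eq:hyp} holds and each class $\F_y$ is Donsker. Let $w$ be bounded on compact sets, with $w(x)^2\psi(\bar x)\to0$ as $\bar x\to0$. Apply the lemma to $X$ and to $1-X$. It shows that $\sup_{A,\,\bar x\le x_0}w(x)|\nu_n(A,x)|\to0$ in probability as $x_0\to0$, uniformly in $n$. The remaining levels are covered by finitely many classes $\F_y$, and $w$ is bounded there. So $w\nu_n$ is asymptotically tight. Its finite-dimensional distributions converge, and hence $(X;w)\in\CLT$.

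\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). Under (ii), the limit at $x=1/2$ has bounded paths, uniformly continuous for its own distance. By \eqref{eq:corr}, its squared distance is $\pi^{-1}\arccos r_{AB}\ge c_\A\,\rho(A,B)^2$. So (iii) follows from (F4).

Assume (iii), and let $\Lambda$ be any L\'evy noise. The function
\[
\omega(\delta)=\sup_{\eps\le\delta}\sqrt\eps\,(1+H_\A(\eps))
\]
is bounded on $(0,1]$ and tends to $0$ with $\delta$. Moreover $J_\A(\delta)^2\le16\,\omega(\delta)\sqrt\delta$.

\emph{Step 1: a finite approximation.} Fix $y,\eta\in(0,1]$ and put
\[
L=L(y),\qquad\mu=ny,\qquad\theta=\eta/\sqrt\mu,\qquad\delta=\theta^2/L .
\]
Then $LJ_\A(\delta)^2\le16\,\omega(\delta)\,\theta\sqrt L$. Also $L\le L(x)\le2L$ for $x\in[y/2,y]$. So there is a constant $K_\A$ such that, for $\mu\ge K_\A L$, we have $\theta\le1$ and Lemma~\ref{lem:count} applies to brackets of size $\delta$ at all these levels. Assume that $\mu\ge K_\A L$.

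Cover $\A$ by $e^{H_\A(\delta)}$ brackets of size $\delta$, and choose a member $A_l\in\A$ in each. Let $(x_j)$ be a grid in $[y/2,y]$, containing both endpoints, with at most $3/\theta$ points and mesh at most $\theta y$. Let $\mathcal N=\{f_{A_l,x_j}\}$, and let $D_{lj}$ be the count of Lemma~\ref{lem:count} for the $l$-th bracket and the level $x_j$. Set
\[
\xi_n=\sqrt n\,\theta y+2n^{-1/2}\max_{l,j}D_{lj} .
\]
If $A$ lies in the $l$-th bracket and $x_j\le x\le x_{j+1}$, monotonicity in $x$ gives
\begin{equation}\label{eq:sand}
\nu_n(A_l,x_j)-\xi_n\le\nu_n(A,x)\le\nu_n(A_l,x_{j+1})+\xi_n .
\end{equation}
Put
\[
e_n=\eta+\omega(\delta)\sqrt L/\eta+\mu^{-1/2}\log(6\sqrt\mu/\eta).
\]
The number $N$ of pairs $(l,j)$ satisfies
\[
\log(2N)\le\omega(\delta)\delta^{-1/2}+\log(6/\theta)\le\sqrt\mu\,e_n .
\]
Lemma~\ref{lem:count} gives
\[
\E D_{lj}\le C\sqrt\mu\,\big(\eta+(\omega(\delta)\sqrt L)^{1/2}\big)\le C\sqrt\mu\,e_n .
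\]
By (F3), $\E\max D_{lj}\le\log N+2\max\E D_{lj}$. Therefore
\begin{equation}\label{eq:rem}
\E\xi_n+n^{-1/2}\log(2\,\#\mathcal N)\le C\sqrt y\,e_n .
\end{equation}

\emph{Step 2: each $\F_y$ is Donsker.} Keep $y$ and $\eta$ fixed, and let $n\to\infty$. Then $\theta,\delta\to0$ and $e_n\to\eta$. By \eqref{eq:two}, the elements of $\mathcal N$ in \eqref{eq:sand} are within $o(1)$ of $f_{A,x}$ in $L_2$, uniformly in $(A,x)$. Apply (F2) to those differences of elements of $\mathcal N$ that have norm at most $2\eps$. With \eqref{eq:sand} and \eqref{eq:rem} we obtain
\[
\limsup_{n\to\infty}\E\sup_{\|f-g\|_2\le\eps}|\nu_n(f-g)|\le C\,\E\sup_{\|f-g\|_2\le2\eps}|G(f)-G(g)|+C\eta,
\]
where $f,g$ range over $\F_y$. Let $\eta\to0$ and then $\eps\to0$. By Lemma~\ref{lem:preg} the right side tends to $0$, and $\F_y$ is totally bounded. Hence $\F_y$ is Donsker.

\emph{Step 3: the weights.} Since $J_\A(1)<\infty$, Theorem~\ref{thm:max}(ii) gives
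\[
\P\big(\inf_\A X_A\le y\big)\le y\exp(C_\A\sqrt L).
\]
If $\mu\ge K_\A L$, take $\eta=1$ in Step 1. Then $e_n\le C_\A\sqrt L$, and (F2), Lemma~\ref{lem:preg}, \eqref{eq:sand} and \eqref{eq:rem} give $\E Z_n(y)\le C_\A\sqrt{yL}$. If $\mu<K_\A L$, then
\[
\E Z_n(y)\le2\sqrt n\,\P\big(\inf_\A X_A\le y\big)\le C_\A\sqrt{yL}\,\exp(C_\A\sqrt L).
\]
Thus \eqref{eq:hyp} holds with $\psi(x)=x^\beta$ for every $\beta<1$. Choosing $\beta>2\alpha$ proves (i). Summing the bounds on $\E Z_n(2^{-k})$ over $k$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Clearly (i) implies (ii).

\emph{(iii) implies (i).} By (R1), Remark~\ref{rem}(1) and Theorem~\ref{thm:main}, each $\F_y$ is Donsker. It remains to check \eqref{eq:hyp} for $\psi(x)=xL(x)^d$.

Fix $y$ and let $L=L(y)$. By (R1), a subclass $\B$ lying in a bracket of size $\delta$ has $J_\B(\delta)\le C_\A\sqrt\delta$. So for $\delta\le1/L$ and $x\in[y/2,y]$, Theorem~\ref{thm:max}(i) holds with $\kappa\le C_\A\sqrt{\delta L}$. Split $\A$ into at most $C_\A L^d$ pieces $\A_l$, each lying in a bracket of size $1/L$. Then $\P(\inf_{\A_l}X_A\le y)\le C_\A y$, which gives the first half of \eqref{eq:hyp}.

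For $0<s\le1$, split $\A_l$ further into at most $Ks^{-4d}$ pieces $\B$, each lying in a bracket of size $s^4/L$. Take a grid $(x_j)$ in $[y/2,y]$ with at most $3s^{-2}$ points and mesh at most $s^2y$. The nested events
\[
\big\{\sup_\B X_A\le x_j\big\}\subset\big\{\inf_\B X_A\le x_{j+1}\big\}
\]
differ in probability by at most $C_\A s^2y$. So the part of $\F_y$ indexed by $\A_l$ is covered by $C_\A s^{-4d-2}$ brackets of $L_2$ size $C_\A s\sqrt y$. Its envelope has norm at most $C_\A\sqrt y$. By (F1), the supremum of $|\nu_n|$ over this part has second moment at most $C_\A y$. Summing over $l$ gives $\E Z_n(y)^2\le C_\A yL^d$, the second half of \eqref{eq:hyp}.

\emph{(ii) implies (iii).} By symmetry we consider only $x\to0$. Let $x\le1/4$, $L=L(x)$ and $u=-\Phi^{-1}(x)$, so that $u^2\ge cL$. The function $v\mapsto e^{v^2/2}\Phi(-v)$ is decreasing. Together with \eqref{eq:corr}, this gives
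\[
\P(X_A\le x,\,X_B\le x)\le\Phi\big(-u\sqrt{2/(1+r_{AB})}\,\big)\le x\exp(-c_\A L\,|A\sd B|).
\]
By (R2), choose $N\ge L^d/K$ members of $\A$ at mutual distances at least $1/L$. By (R1), at most $K(4j)^d$ of them lie within distance $j/L$ of any given one. So the number $\zeta$ of chosen sets with $X_A\le x$ satisfies $\E\zeta=Nx$ and $\E\zeta^2\le C_\A Nx$. Hence $\P(\zeta>0)\ge c_\A xL^d$.

On $\{\zeta>0\}$ we have $\|w\nu_1\|_\infty\ge w(x)/2$. The CLT implies $\lambda^2\P^*(\|w\nu_1\|_\infty\ge\lambda)\to0$ as $\lambda\to\infty$; see \cite[Lemma 2.3.9]{VW}. Thus $w(x)^2xL(x)^d\to0$ along every sequence $x\to0$ on which $w(x)\to\infty$. Along sequences on which $w$ is bounded this is trivial, and (iii) follows.
\end{proof}

\section{Examples}\label{s:ex}

The rectangles $[0,t]$ with rational $t\in[1,2]^d$ form a $d$-regular class. Indeed, $|[0,s]\sd[0,t]|$ is comparable to $\|s-t\|_\infty$, and cubes of parameters give brackets. So Theorem~\ref{thm:weights} applies to all $d$-parameter L\'evy sheets. For $d=1$ we state the result on the whole interval, for comparison with \cite[Theorem 4.1]{Yang}.

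\begin{corollary}
Let $w\ge0$ be bounded on compact subsets of $(0,1)$. For a L\'evy process $Y$ with right-continuous paths, put $X_t=\tilde F_t(Y_t,V)$. If
\[
w(x)^2\,\bar x\log(1/\bar x)\to0\qquad\text{as }\bar x\to0,
\]
then the empirical process based on $\{w(x)(\1_{X_t\le x}-x)\}$ satisfies the CLT in $\ell^\infty([1,2]\times(0,1))$. For Brownian motion the condition is also necessary.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:weights}, only the passage from rational to real $t$ needs proof. First, $X$ is right-continuous. If the laws of $Y_t$ have no atoms, this holds because $F_t(y)$ is jointly continuous for $t>0$. Otherwise $Y$ is a compound Poisson process with drift \cite[Theorem 27.4]{Sato}. Removing the drift does not change $X$. The paths are then locally constant to the right, and the law of $Y_t$ is continuous in total variation.

Given $(t,x)$ with $t<2$, take rationals $t_k\downarrow t$ and put $x_k=x+\max_{i\le n}|X^i_{t_k}-X^i_t|$. Then $x_k\to x$ and $\nu_n(t_k,x_k)\to\nu_n(t,x)$. Hence the supremum in Lemma~\ref{lem:tail} and the Euclidean modulus of continuity of $\nu_n$ are controlled by their values over rational times. Over rational times that modulus is asymptotically small, by the CLT and \eqref{eq:two}. The argument following Lemma~\ref{lem:tail} now applies on $[1,2]$.
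\end{proof}

\begin{example}
Let $\A$ consist of the subgraphs $\{(s,u)\in[0,1]^k\times\R:0\le u\le2+f(s)\}$, where $f$ runs over a countable, uniformly dense subset of the unit ball of the H\"older space $C^\beta([0,1]^k)$. The bracketing and metric entropies both have order $\eps^{-k/\beta}$; see \cite[Chapter 8]{Dud}. By Remark~\ref{rem}, if $\beta>2k$, then $(X;w)\in\CLT$ for every L\'evy noise and all the weights of Theorem~\ref{thm:main}. If $\beta\le2k$, the unweighted CLT already fails for white noise.
\end{example}

\begin{example}
The hypothesis on $H_\A$ cannot be omitted from Theorem~\ref{thm:main}. We adapt the independent sets of Durst and Dudley (see \cite[Chapter 7]{Dud}). Let $C_k\subset(1,2]$, $k\ge1$, be independent for Lebesgue measure, with $|C_k|=p_k=\log^{-3}(k+2)$. Put $A_k=[0,1]\cup C_k$. Since $\rho(A_k,[0,1])=o((\log k)^{-1/2})$, condition (iii) holds for $\{A_k\}$.

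Now let $\Lambda$ be a Poisson process of unit rate. The first $n$ copies have finitely many points in $(1,2]$, and $\sum_kp_k^j=\infty$ for every $j$. By the Borel--Cantelli lemma, almost surely infinitely many $C_k$ contain all these points. For such $k$, the empirical frequency of $\{\Lambda(A_k)=0\}$ equals that of $\{\Lambda([0,2])=0\}$, which tends to $e^{-2}$ as $n\to\infty$. But $\P(\Lambda(A_k)=0)\to e^{-1}$ as $k\to\infty$. So even the uniform law of large numbers fails.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By monotone convergence and Fatou's lemma we may assume that $\B$ is finite. We may also assume $|R|>0$. Let $R_1,\dots,R_m$ be the atoms of the algebra that $\B$ generates on $R$, and let $\hat Y$ be the L\'evy process associated with $M$.

Take $\zeta_1,\dots,\zeta_k$ with law $|\cdot|/|R|$ on $R$ and $\chi_1,\dots,\chi_k$ distributed as $\hat Y_{|R|/k}$, all independent. Characteristic functions show that $(\sum_i\chi_i\1_{R_j}(\zeta_i))_{j\le m}$ converges in law to $(M(R_j))_{j\le m}$ as $k\to\infty$. The functions $\chi\1_B(\zeta)$ are centered, and their envelope $|\chi|$ has $L_2$ norm at most $\sqrt{v\delta/k}$. A bracket $[B^-,B^+]$ of size $\eps$ gives the bracket of functions
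\[
\big[\chi^+\1_{B^-}-\chi^-\1_{B^+},\ \chi^+\1_{B^+}-\chi^-\1_{B^-}\big],
\]
whose $L_2$ size is at most $\sqrt{v\eps/k}$. By (F1),
\[
\E\max_\B\Big|\sum_{i\le k}\chi_i\1_B(\zeta_i)\Big|\le C\sqrt k\int_0^{\sqrt{v\delta/k}}\big(1+H_\B(ks^2/v)\big)^{1/2}ds\le C\sqrt v\,J_\B(\delta).
\]
Letting $k\to\infty$ proves the first claim.

For the second, note that $M^*$ is a function of the independent variables $\xi_j=M(R_j)$ which is $1$-Lipschitz in each of them. Let $g$ be $1$-Lipschitz and let $\xi_j'$ be an independent copy of $\xi_j$. By Jensen's inequality and symmetry,
\[
\E e^{\lambda(g(\xi_j)-\E g(\xi_j))}\le\E\cosh\big(\lambda(\xi_j-\xi_j')\big)=\E e^{\lambda\xi_j}\,\E e^{-\lambda\xi_j}\le\exp\big(\lambda^2e^{|\lambda|K}v|R_j|\big),
\]
where the last step uses the L\'evy--Khintchine formula. Apply this conditionally to the successive martingale differences of $M^*-\E M^*$, and use $\sum_j|R_j|\le\delta$.
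\end{proof}

\end{document}
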